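# Nonparametric identifiability of independent localized landmarks from their shape, with consistent estimation of mean shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $k$-ad in $\mathbb R^p$ is observed only through its orbit under a group $G$, for instance through its size-and-shape or its Kendall shape. We ask when the law of the orbit determines the law of the $k$-ad itself, up to one element of $G$. For every closed group of affine maps, it does so if $p+3$ landmarks are known to be independent of each other and of the rest, and have compact supports such that no hyperplane meets $p+1$ of their convex hulls. Nothing else is assumed about the laws, and there are no exceptional configurations. For a Lie group action admitting smooth registrations, we give an infinitesimal criterion for identifiability of independent landmarks supported near a given $k$-ad. For $k$-ads in general position and $p\ge2$, it yields the exact number of landmarks required: $p+2$ for size-and-shape and for shape, with or without reflections, $p+3$ for affine shape, and $p+4$ for projective shape. Small error moments cannot replace the conditions on supports. Finally, for independent and possibly unbounded errors with finite fourth moments, and a mean in general position with $k\ge p+2$, a closed-form correction of the Schoenberg mean estimates the mean size-and-shape at rate $n^{-1/2}$.

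*AMS subject classifications:* primary 62H35; secondary 62E10, 62G05, 62G20

*Keywords:* Size-and-shape; Kendall shape; Perturbation model; Identifiability; Kotlarski's lemma; Schoenberg embedding

## 1. Introduction

A $k$-ad $x=(x_1,\dots,x_k)$ lists the positions in $\mathbb R^p$ of $k$ landmarks on an object. It is in *general position* if any $p+1$ or fewer of its landmarks are affinely independent. The coordinate frame in which an object is recorded is arbitrary, so the information in $x$ is its orbit under a group $G$. Direct isometries give the *size-and-shape* of $x$, and direct similarities give its Kendall *shape*. Admitting reflections gives the size-and-reflection-shape and the reflection shape. The affine and projective groups give affine and projective shapes [1–3].

In the perturbation model of Goodall [4], one observes independent copies of

$$gX,\qquad X_j=\mu_j+\varepsilon_j,\qquad E\varepsilon_j=0,\tag{1}$$

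where $g\in G$ is a nuisance transformation that changes from one object to the next. The scientific interest lies in the mean configuration $\mu$ and in the way each landmark varies about it.

Bandulasiri, Bhattacharya and Patrangenaru [1] developed nonparametric inference for the extrinsic mean under the Schoenberg embedding. They pointed out that this mean agrees with the target of a model such as (1) only for special distributions. To see the difficulty, regard $X$ as a $p\times k$ matrix, and put $H=I_k-k^{-1}\mathbf 1\mathbf 1^T$, $X_0=XH$ and $\mu_0=\mu H$. For independent errors,

$$E(X_0^TX_0)=\mu_0^T\mu_0+H\operatorname{diag}(s_1,\dots,s_k)H,\qquad s_j=E|\varepsilon_j|^2.\tag{2}$$

The last term is unknown. Superimposing the observations does not isolate it, since superimposition spreads the error of one landmark over the others. This is the Pinocchio effect, discussed in [5].

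Earlier work on (1) has concentrated on the mean, under structural assumptions on the errors. Lele [6] showed that Procrustes estimators can be inconsistent, and gave moment estimators for Gaussian errors with Kronecker covariance. Identifiability in that family is studied in [7], and elliptical errors in [8]. Planar Procrustes means are consistent for isotropic errors [9,10]. Their bias in other settings is examined in [11,12]. A corrected Gram matrix attains the optimal rate for isotropic Gaussian errors [13]. Some of these models allow correlation between all landmarks, which we do not. In exchange, we assume no isotropy, no common covariance and no parametric form, and we ask for the entire law of $X$.

For translations of the line, this question is answered by Kotlarski's lemma [14]. The differences of three independent variables determine their laws up to a common shift, provided the characteristic functions do not vanish. That proviso is weakened in [15], and the lemma extends to locally compact abelian groups [16]. Its proof rests on multiplying characteristic functions, a method that does not carry over to rotations of landmarks. Small [17] treats a related problem for identically distributed variables. We know of no earlier result of this kind for non-identically distributed landmarks under similarity or affine shape in dimension $p\ge2$, or for a general Lie group action.

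This article has three main results.

(a) In Section 3 we show that the affine shape alone determines the law of $X$ up to an affine map, when $p+3$ landmarks are independent of each other and of the rest and have separated compact supports. The corresponding statement follows for every closed affine group, and in particular for Kendall shapes in every dimension. The other landmarks may have any joint law.

(b) In Section 4 we treat an arbitrary Lie group action with smooth registrations, for independent landmarks supported near a given $k$-ad. Identifiability holds when no nonzero infinitesimal motion fixes all but two of the landmarks. For the shape groups listed above, it fails otherwise. This gives the exact number of landmarks needed for each kind of shape.

(c) In Section 6 we express the $s_j$ in (2) through moments of the size-and-shape, for independent errors that may be unbounded. This gives asymptotically normal estimators of the size-and-shape of $\mu$ and, with a few more landmarks, of its shape from shape data alone.

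In (a) and (b), the competing model is only required to have the same independence structure. Section 5 shows that a condition on the supports of the true model cannot be dispensed with.

The proofs of (a) and (b) look for a shape that a group of landmarks can take in only one position. Conditioning on shapes near it fixes the coordinate frame, and the remaining landmarks are then seen directly. Conditioning on extreme events is familiar in econometrics as identification at infinity [18]. Our ordering and convexity arguments resemble those used for the unique product property of groups [19]. The further difficulty is to show that the frames obtained from different groups of landmarks coincide.

## 2. Registrations and solitary configurations

Let a second countable Lie group $G$ act smoothly on manifolds $M_1,\dots,M_k$, and diagonally on their product. Usually $M_j=\mathbb R^p$, but a factor may also represent a block of dependent landmarks. For a set $A$ of labels, $x_A\in M_A$ is the corresponding subconfiguration, and $x_{-i}$ omits the label $i$. For a product law with supports $K_j$, we write $K_A=\prod_{j\in A}K_j$.

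We write $P\sim P'$ if the laws $P$ and $P'$ agree on all $G$-invariant Borel sets. This says that they give the same law to the observed orbit. The relation passes to subconfigurations. The image of $P$ under $g$ is denoted by $gP$, and always $gP\sim P$.

A *registration* on $A$ is a smooth map $\gamma:O\to G$, defined on an invariant open set $O\subset M_A$, such that $\gamma(gx)=g\gamma(x)$. The action on $O$ is then free. The registered configuration

$$y(x)=\gamma(x)^{-1}x$$

is invariant and separates the orbits in $O$.

For the affine group, $\gamma(x)$ can be the map that carries a reference simplex onto $p+1$ affinely independent landmarks. For isometries and similarities, one applies the Gram–Schmidt process to such landmarks. When $p\ge2$ and reflections are excluded, $p$ affinely independent landmarks are enough. For the projective group, one uses a projective frame of $p+2$ landmarks.

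If $P_A\sim P_A'$ have compact supports $K,K'\subset O$, then $y(K)$ and $y(K')$ are both the support of the law of $y$. Hence

$$GK=GK'.\tag{3}$$

Call $a\in K$ *solitary* in $K$ if $Ga\cap K=\{a\}$.

**Lemma 2.1.** *Suppose that $P_A\otimes Q\sim P'_A\otimes Q'$, and that the supports $K,K'$ of $P_A,P_A'$ are compact subsets of the domain of a registration. If $a$ is solitary in $K$ and $ga$ is solitary in $K'$, then $Q'=gQ$.*

**Proof.** Let $N_r$ be open neighborhoods shrinking to $y(a)$ as $r\to0$, and put $E_r=\{x\in O:y(x)\in N_r\}$. This set is open and invariant, so $P_A(E_r)=P_A'(E_r)>0$. By compactness, $K\cap E_r$ shrinks to $a$ and $K'\cap E_r$ shrinks to $ga$.

The map $(x,z)\mapsto\gamma(x)^{-1}z$ is invariant. It therefore has the same conditional law, given $x\in E_r$, in the two models. By independence, this law converges weakly to $\gamma(a)^{-1}Q$ in the first model, and to $\gamma(a)^{-1}g^{-1}Q'$ in the second. ∎

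## 3. Separated landmarks and affine groups

Compact sets in $\mathbb R^p$ are called *separated* if no hyperplane meets $p+1$ of their convex hulls. In the plane, this means that no line meets three of the hulls. The sets need not be small, convex or of full dimension.

**Theorem 3.1.** *Let $G$ be a closed subgroup of the affine group of $\mathbb R^p$, and let $k\ge p+3$. Let*

$$P=P_1\otimes\cdots\otimes P_{p+3}\otimes Q,$$

*where $P_1,\dots,P_{p+3}$ have separated compact supports and $Q$ is any law of the remaining landmarks. If $P'=P_1'\otimes\cdots\otimes P'_{p+3}\otimes Q'$ is any law with $P'\sim P$, then $P'=gP$ for some $g\in G$.*

**Proof.** Put $m=p+3$, and let $K_j,K_j'$ be the supports of $P_j,P_j'$. In Steps 1–4, $G$ is the whole affine group.

A *dependency* of a configuration $x$ is a vector $c$ with $\sum c_j=0$ and $\sum c_jx_j=0$. Affine maps preserve dependencies. If $p+2$ points are in general position, their dependencies form a line, and a nonzero dependency has no zero entry.

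*Step 1: sign patterns.* Choose one point from each of $K_1,\dots,K_m$. The dependencies of these points form a plane $V\subset\mathbb R^m$. No nonzero vector in $V$ has two zero entries. So the sets $\{c\in V:c_j=0\}$ are $m$ distinct lines, cutting $V$ into $2m$ sectors. This is the Gale diagram of the points [20, Chapter 6].

Relabel the landmarks so that $m$ consecutive boundary rays are spanned by $c^{(1)},\dots,c^{(m)}$, with $c_i^{(i)}=0$. Put $S_i=\{1,\dots,m\}\setminus\{i\}$, and let $\sigma^{(i)}$ be the sign vector of $c^{(i)}$ on $S_i$. Inside the sector between $c^{(i)}$ and $c^{(i+1)}$, all coordinates have constant nonzero signs $\tau^{(i)}$. Consequently,

$$\tau^{(i)}\text{ agrees with }\sigma^{(i)}\text{ on }S_i\text{ and with }\sigma^{(i+1)}\text{ on }S_{i+1}.\tag{4}$$

Fix $i$, and write $S=S_i$ and $\sigma=\sigma^{(i)}$. The product of the convex hulls is connected and consists of configurations in general position. By continuity, every configuration in $K_S$ has a unique dependency $d$ with signs $\sigma$ and $\sum|d_j|=1$. These dependencies form a compact set $\mathcal D$.

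*Step 2: the competing supports.* Let $F$ be the set of configurations indexed by $S$ that have a dependency in $\mathcal D$. It is closed and invariant, and $P_S(F)=1$. Hence $K_S'\subset F$.

General position is an invariant event of probability one, so $K_S'$ contains a configuration in general position. Moreover, if $x\in F$ and some $p+1$ of its points are affinely independent, then $x$ is in general position, since its dependency has no zero entry. Changing one landmark at a time, we see that every configuration in the product set $K_S'$ is in general position.

Fix all landmarks but the $j$th. The formula $x_j=-\sum_{l\ne j}d_lx_l/d_j$, with $d\in\mathcal D$, shows that $K_j'$ is bounded. Thus (3) and Lemma 2.1 are available for each $S_i$, and (3) is also available for all $m$ landmarks together.

*Step 3: a solitary configuration in both models.* Give $\mathbb R^p$ the lexicographic order $\succeq$. A sum of vectors $\succeq0$ is $\succeq0$, and vanishes only if every term does. Let $a_j^+$ and $a_j^-$ be the largest and smallest points of the compact set $K_j$. Define

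$$a=a^{(i)}=(a_j^{\sigma_j})_{j\in S}\in K_S.$$

If $d\in\mathcal D$ is the dependency of $z\in K_S$, then

$$\sum_jd_ja_j=\sum_jd_j(a_j-z_j)\succeq0,\tag{5}$$

with equality only if $z=a$. If $z$ lies in the orbit of $a$, then $d$ is also a dependency of $a$, and equality holds. So $a$ is solitary in $K_S$.

By (3), there is an affine map $g_i$ with $g_ia\in K_S'$. We claim that $a$ is solitary in the product set $K''=g_i^{-1}K_S'\subset F$. Let $x\in K''$ lie in the orbit of $a$, and let $c\in\mathcal D$ be their common dependency.

For $j\in S$, replace $a_j$ by $x_j$ in $a$. The resulting configuration belongs to $K''$, so it has a dependency $d\in\mathcal D$. By (5),

$$d_j(a_j-x_j)=\sum_ld_la_l\succeq0.$$

Since $c_j$ and $d_j$ have the same sign, $c_j(a_j-x_j)\succeq0$ for every $j$. These vectors sum to zero, so $x=a$. This proves the claim.

Thus $g_i$ is the unique affine map with $g_ia^{(i)}\in K'_{S_i}$, and Lemma 2.1 gives

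$$P_i'\otimes Q'=g_i(P_i\otimes Q).\tag{6}$$

*Step 4: the frames agree.* For $i<m$, let $b$ be the configuration of $m$ landmarks whose $j$th point is $a_j^+$ or $a_j^-$ according to the sign $\tau^{(i)}_j$. By (4), it restricts to $a^{(i)}$ on $S_i$ and to $a^{(i+1)}$ on $S_{i+1}$.

By (3), some affine map $h$ carries $b$ into $K_1'\times\cdots\times K_m'$. Uniqueness in Step 3 gives both $h=g_i$ and $h=g_{i+1}$. Hence all the $g_i$ equal one map $g$, and (6) gives $P'=gP$.

*Step 5: subgroups.* Now let $G$ be any closed subgroup. Affinely invariant sets are $G$-invariant, so $P'=gP$ for an affine map $g$. Put $S=S_1$ and $a=a^{(1)}$.

The $\sigma$-compact invariant set $GK_S$ has $P_S'$-measure one. Therefore $ga=\lim h_\nu x^\nu$, with $h_\nu\in G$ and $x^\nu\in K_S$. Along a subsequence, $x^\nu\to x\in K_S$. Both $x$ and $ga$ affinely span $\mathbb R^p$, so $h_\nu$ converges to an invertible affine map $h\in G$ with $hx=ga$. Since $a$ is solitary for the affine group, $x=a$ and $g=h\in G$. ∎

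**Remark 3.1.** Under the hypotheses of Theorem 3.1, Kendall shape data determine the law of $X$ up to one direct similarity. In particular, they determine the shape of $\mu$ and the distribution of every error vector in the frame of $\mu$, whenever the means exist. The number $p+3$ cannot be lowered for the affine group, as the next section shows.

## 4. The exact number of landmarks for a Lie group

Return to the setting of Section 2, with $k\ge3$. For $\xi$ in the Lie algebra $\mathfrak g$ of $G$, write $\xi\cdot x$ for the induced vector field.

Call a configuration $\mu$ *locally identifiable* if it has a neighborhood $U$ with the following property. Whenever $P=P_1\otimes\cdots\otimes P_k$ is supported in $U$, and $P'$ is any product law with $P'\sim P$, we have $P'=gP$ for some $g\in G$.

**Theorem 4.1.** (a) *Suppose that, for each $i$, the configuration $\mu_{-i}$ lies in the domain of a registration $\gamma_i$. Suppose also that*

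$$\text{for all }i\ne j,\quad \xi\cdot\mu_l=0\ \text{ for all }l\notin\{i,j\}\quad\Longrightarrow\quad\xi=0.\tag{7}$$

*Then $\mu$ is locally identifiable. The conclusion also holds for $P\otimes Q$ and $P'\otimes Q'$, where $Q,Q'$ are arbitrary laws of further landmarks.*

(b) *If (7) fails for some $i,j,\xi$, and the field $\xi$ does not vanish identically near $\mu_i$, then $\mu$ is not locally identifiable.*

For the proof of (a), use charts centered at the points $\mu_j$. Let $B_\delta$ be the product of the closed balls of radius $\delta$, and put $|x|=\max_j|x_j|$ for configurations. For $g$ near the identity $e$, put $|g|=|\log g|$. Constants depend only on $\mu$, the action, the charts and the registrations. Throughout, $\delta$ is sufficiently small.

After multiplying $\gamma_i$ on the right by a fixed element, we may assume that $\gamma_i(\mu_{-i})=e$. Then $y_i(x)=\gamma_i(x)^{-1}x$ satisfies

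$$y_i(0)=0,\qquad dy_i(0)v=v-\big(d\gamma_i(0)v\big)\cdot\mu_{-i}.\tag{8}$$

By (7), the partial differential $\partial_jy_i(0)$ is injective for every $j\ne i$. Let $\Psi_i$ be the squared Euclidean norm of $y_i$. The following lemma is proved in the Appendix.

**Lemma 4.1.** *Let $K\subset B_\delta$ be a compact product set of configurations indexed by $j\ne i$. Let $T$ move the $j$th landmark by $g_j$, where $\theta=\max_j|g_j|\le\delta$ and $TK\subset B_\delta$. If $x$ maximizes $\Psi_i$ on $K$, if $x'$ maximizes $\Psi_i$ on $TK$, and if $y_i(x)=y_i(x')$, then*

$$|x'-x|\le\max_{j\ne i}|g_j\mu_j-\mu_j|+C\delta\theta.$$

*In particular, taking $T$ to be the identity, every maximizer of $\Psi_i$ on $K$ is solitary in $K$.*

**Proof of Theorem 4.1.** (a) Let $P$ be supported in $B_\delta$.

*Step 1: the competitor is also localized.* We have $P'(GB_\delta)=1$. By Fubini's theorem, there is $z\in GB_\delta$ such that, for every $i$,

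$$(x_i,z_{-i})\in GB_\delta\quad\text{for }P_i'\text{-almost every }x_i.$$

Replacing $P'$ by a translate, assume that $z\in B_\delta$. If $(x_i,z_{-i})=gb$ with $b\in B_\delta$, then $g=\gamma_i(z_{-i})\gamma_i(b_{-i})^{-1}$. So $|g|\le C\delta$ and $|x_i|\le C\delta$. After multiplying $\delta$ by a constant, both laws are supported in $B_\delta$.

*Step 2: each landmark separately.* Fix a maximizer $a^{(i)}$ of $\Psi_i$ on $K_{-i}$. By (3), some $g_i$ carries it into $K'_{-i}$, and $g_ia^{(i)}$ maximizes $\Psi_i$ there. Both points are solitary by Lemma 4.1. Thus $g_i$ is unique, and Lemma 2.1 gives $P_i'=g_iP_i$. Since $g_i=\gamma_i(g_ia^{(i)})\gamma_i(a^{(i)})^{-1}$,

$$|g_i|\le C\,|g_ia^{(i)}-a^{(i)}|\le C\delta.\tag{9}$$

Put $T=(g_1,\dots,g_k)$, $\theta=\max_j|g_j|$ and $\zeta=T\mu-\mu$. Then $P'=TP$. Apply Lemma 4.1, with $C\delta$ in place of $\delta$, to $a^{(i)}$ and $g_ia^{(i)}$. Together with (9), it gives $\theta\le C(|\zeta|+\delta\theta)$, and hence

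$$\theta\le C|\zeta|.\tag{10}$$

If $|h|\le C\delta$, replacing $P'$ by $hP'$ replaces every $g_i$ by $hg_i$. It enlarges the required $\delta$ by at most a constant factor. So (10) also holds for these translates.

*Step 3: the frames agree.* Use such a translate to arrange that $g_1=e$. Consider the invariant map $Y(x)=\gamma_1(x_{-1})^{-1}x$ on all $k$ landmarks, and put $L=dY(0)$. For $x\in B_\delta$,

$$Tx-x=\zeta+O(\delta\theta),\qquad Y(Tx)-Y(x)=L\zeta+O(\delta\theta),$$

since $|\zeta|\le C\theta$ and $\theta\le C\delta$. The relation $TP\sim P$ gives $E\,Y(TX)=E\,Y(X)$. Therefore $|L\zeta|\le C\delta\theta$.

As in (8), $L\zeta=\zeta-\xi\cdot\mu$ for some $\xi\in\mathfrak g$ with $|\xi|\le C\theta$. Put $h=\exp(-\xi)$. Then

$$hT\mu-\mu=\zeta-\xi\cdot\mu+O(\theta^2)=O(\delta\theta).$$

Applying (10) to $hP'$, we obtain $\max_j|hg_j|\le C\delta\theta$. But $g_j=(hg_1)^{-1}(hg_j)$, so $\theta\le C\delta\theta$. For small $\delta$ this forces $\theta=0$, that is, $P'=P$.

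If further landmarks are present, translate them along with $P'$. Lemma 2.1, applied at $a^{(1)}$, then gives $Q'=Q$.

(b) Take $x_i$ near $\mu_i$ with $\xi\cdot x_i\ne0$. Let $h=\exp(t\xi)$, with $t$ small and $hx_i\ne x_i$. Fix all landmarks other than $i,j$ at their positions in $\mu$; these positions are fixed by $h$.

Under $P$, let the pair $(X_i,X_j)$ equal $(x_i,\mu_j)$ or $(hx_i,\mu_j)$ with probability $1/2$ each. Under $P'$, let it equal $(x_i,\mu_j)$ or $(x_i,h^{-1}\mu_j)$ with probability $1/2$ each. Both are product laws supported as close to $\mu$ as we wish, and $P\sim P'$. However, $P_i'$ is a point mass and $P_i$ is not. ∎

**Corollary 4.1.** *Let $p\ge2$.*

(a) *For size-and-shape and for Kendall shape, a $k$-ad is locally identifiable if and only if every $k-2$ of its landmarks span an affine subspace of dimension at least $p-1$.*

(b) *A $k$-ad in general position is locally identifiable if and only if $k$ satisfies the following bound.*

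| Observed orbit | Condition |
|---|---|
| Size-and-shape or size-and-reflection-shape | $k\ge p+2$ |
| Shape or reflection shape | $k\ge p+2$ |
| Affine shape | $k\ge p+3$ |
| Projective shape in $\mathbb{RP}^p$ | $k\ge p+4$ |

**Proof.** The required registrations were listed in Section 2. The induced vector fields are analytic, so a nonzero one does not vanish on an open set.

An infinitesimal isometry or similarity that vanishes on a hyperplane is zero. On the other hand, any affine subspace of dimension at most $p-2$ is fixed by a one-parameter group of rotations. This proves (a) and the first two rows of (b).

An affine field vanishing at $p+1$ points in general position is zero, while any $p$ points admit a nonzero one. For projective fields, the corresponding numbers are $p+2$ and $p+1$. ∎

**Remark 4.1.** With $k=p+1$ landmarks in general position, even the mean shape cannot be identified. In the proof of Theorem 4.1(b), take $x_i=\mu_i$, and let $h$ be a rotation through an angle $t$ about the span of the other $p-1$ landmarks. Let $r_i,r_j$ be the distances of $\mu_i,\mu_j$ from this axis. For the two mean configurations, the ratio of these distances is $r_i\cos(t/2)/r_j$ and $r_i/(r_j\cos(t/2))$, respectively. The means therefore have different shapes, although the observed size-and-shapes have the same law.

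## 5. Small errors without localization

The conditions on supports in Theorems 3.1 and 4.1 cannot be replaced by smallness of moments, however many landmarks are used.

**Proposition 5.1.** *Let $p\ge2$, and let the $k$-ad $\mu$ affinely span $\mathbb R^p$. There are sequences of product laws $P^N,P'^N$, all with mean $\mu$, such that:*

- *$P^N$ and $P'^N$ give the same law to the size-and-shape;*
- *$P'^N$ is not an affine image of $P^N$;*
- *the errors are uniformly bounded, and all their absolute moments of positive order tend to zero as $N\to\infty$.*

**Proof.** Let $R_\phi$ rotate the first two coordinates, chosen so that $\mu_1$ is not on the axis. Let $\kappa_N$ be the probability density on the circle proportional to $(1+\cos\phi)^N$. Under it, $E\cos\phi=N/(N+1)$.

Obtain $z_j$ by multiplying the first two coordinates of $\mu_j$ by $(N+1)/N$. Under $P^N$, let $X_j=R_{\phi_j}z_j$, with independent angles of density $\kappa_N$. Under $P'^N$, change the density of $\phi_1$ to

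$$\kappa_N'(\phi)=\kappa_N(\phi)\big(1+\cos((kN+1)\phi)\big).$$

The Fourier coefficients of $\kappa_N$ vanish beyond order $N$. Those of $\kappa_N'$ agree with them up to order $(k-1)N$. Hence $\kappa_N'$ is a probability density, and both laws have mean $\mu$.

The Fourier coefficient of $(\phi_j-\phi_1)_{j\ge2}$ at $(n_2,\dots,n_k)$ vanishes in both models unless every $|n_j|\le N$. In that case $|\sum n_j|\le(k-1)N$, and the coefficient is again the same in both. The size-and-shape is a function of these angle differences, so it has the same law.

An affine map taking $P^N$ to $P'^N$ would fix $\mu$ and so be the identity, but the laws of $X_1$ differ. Finally, $\kappa_N$ concentrates at zero and $\kappa_N'\le2\kappa_N$. ∎

## 6. Mean configurations and their estimators

In Proposition 5.1, the two models have the same mean. For size-and-shape data this is a general phenomenon: the mean can be recovered without any condition on the supports. In Sections 6.1 and 6.2, all the landmarks in (1) are independent.

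### 6.1. A correction of the Schoenberg mean

Let $I$ be a set of $p+2$ labels, numbered $1,\dots,p+2$. For $j\in I$, let $c_j(X)$ be $(-1)^j$ times the determinant of the matrix with columns $(1,X_l)$, $l\in I\setminus\{j\}$. Then $(c_j)$ is a dependency of $X_I$. Put

$$D_{ij}=|X_i-X_j|^2,\qquad \Delta=\sum_{j\in I}c_j(X)|X_j|^2.$$

Expanding the squares gives $\Delta=\sum_jc_jD_{ij}$ for every $i\in I$. Thus $c_j$, $D_{ij}$ and $\Delta$ are all functions of the size-and-shape.

**Theorem 6.1.** *If the errors are independent with finite second moments, then $Ec_j=c_j(\mu)$ and, for $i\in I$,*

$$2c_i(\mu)\,s_i=E\Delta-\sum_{j\in I}Ec_j\;ED_{ij}.\tag{11}$$

**Proof.** The determinant $c_j$ is affine in each landmark separately and does not involve $X_j$. By independence,

$$Ec_j=c_j(\mu),\qquad E\Delta=\sum_jc_j(\mu)\big(|\mu_j|^2+s_j\big).$$

For $j\ne i$ we have $ED_{ij}=|\mu_i-\mu_j|^2+s_i+s_j$, whereas $D_{ii}=0$. Since $c(\mu)$ is a dependency of $\mu_I$,

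$$\sum_jc_j(\mu)ED_{ij}=\sum_jc_j(\mu)\big(|\mu_j|^2+s_j\big)-2c_i(\mu)s_i.$$

Subtraction gives (11). ∎

For $p=1$, this recovers the three error variances from pairwise differences, as does Grubbs' method for comparing measuring instruments [21].

Suppose that $\mu$ is in general position and $k\ge p+2$. For each $i$, fix a set $I$ containing it. Given $n$ observations, define $\hat s_i$ by replacing each expectation in (11), including $c_i(\mu)=Ec_i$, by a sample mean. Let $\hat C$ be the sample mean of $X_0^TX_0$, and put

$$\hat B=\hat C-H\operatorname{diag}(\hat s_1,\dots,\hat s_k)H.$$

Take as rows of $\hat\mu$ the $p$ leading eigenvectors of $\hat B$, with squared lengths equal to their eigenvalues. This is the projection used for the Schoenberg mean in [1, Theorem 5.1], applied to $\hat B$ in place of $\hat C$. Orient $\hat\mu$ so that one fixed determinant $c_j(\hat\mu)$ has the sign of the sample mean of $c_j$.

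To describe the limit law, let $\Pi$ be the orthogonal projection onto the kernel of $B=\mu_0^T\mu_0$, and put

$$\psi_i=\frac{\sum_{j\in I}(c_j-Ec_j)(D_{ij}-ED_{ij})-2s_ic_i}{2c_i(\mu)},\qquad W=X_0^TX_0-H\operatorname{diag}(\psi_1,\dots,\psi_k)H.$$

**Theorem 6.2.** *Suppose that $k\ge p+2$, that $\mu$ is in general position, and that the errors are independent with finite fourth moments. Then the size-and-shape of $\hat\mu$ converges almost surely to that of $\mu$. Moreover, $n^{1/2}(\hat\mu^T\hat\mu-B)$ converges in distribution to a centered normal matrix with the covariance of $W-\Pi W\Pi$.*

**Proof.** The statistics $c_j$, $D_{ij}$ and $\Delta$ are affine in each of the independent vectors $(X_l,|X_l|^2)$ separately. So they have finite variances. The estimator $\hat s_i$ is a smooth function of their sample means, and differentiating it gives the influence function $\psi_i$. This is a linear combination of these statistics and a constant.

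By (2) and (11), $\hat B\to B$ almost surely, and $n^{1/2}(\hat B-B)$ is asymptotically normal with the covariance of $W$. The matrix $B$ has exactly $p$ positive eigenvalues, and the rest are zero. The spectral projection is therefore smooth near $B$, with differential $V\mapsto V-\Pi V\Pi$; see [1, Lemma 6.1]. The delta method gives the limit law. The orientation is eventually correct because $Ec_j=c_j(\mu)\ne0$. ∎

By Remark 4.1, the number $p+2$ is the smallest possible.

### 6.2. Unknown scale

**Theorem 6.3.** *Let $p\ge2$, let $\mu$ be in general position, and let the errors be independent with finite fourth moments. Suppose that either*

(i) *$k\ge p+6$ and the landmarks have pairwise disjoint compact supports, or*

(ii) *$k\ge p+10$ and each landmark has a bounded density.*

*Then the shape of $\mu$ has a strongly consistent estimator that depends only on the observed Kendall shapes and is asymptotically normal at rate $n^{-1/2}$ in local coordinates.*

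**Proof.** Given a set $I$ of $p+2$ labels, choose two disjoint sets of labels outside $I$. Each has two elements in case (i) and four in case (ii). Let $r,r'$ be the centroid sizes of the corresponding subconfigurations.

Both $Er^{-2p}$ and $Er'^{-4}$ are finite. In case (i), the sizes are bounded away from zero. In case (ii), each is the norm of a vector with a bounded density in dimension $3p$, and $3p>2p\ge4$.

The statistics

$$\tilde c_j=c_j/r^p,\qquad\tilde D_{ij}=D_{ij}/r'^2,\qquad\tilde\Delta=\Delta/(r^pr'^2)$$

depend only on the shape, and have finite variances. Put $\alpha=Er^{-p}$ and $\beta=Er'^{-2}$. By independence, their means are $\alpha Ec_j$, $\beta ED_{ij}$ and $\alpha\beta E\Delta$. Formula (11), applied to these means, returns $\beta s_i$. Subtracting $\beta s_i+\beta s_j$ from $E\tilde D_{ij}$ gives $\beta|\mu_i-\mu_j|^2$.

Take $I=\{1,\dots,p+1,l\}$. One such set gives the shape of the simplex $\mu_1,\dots,\mu_{p+1}$, with its orientation read from the sign of $E\tilde c_l$. For each $l>p+1$, the barycentric coordinates of $\mu_l$ in this simplex are $-E\tilde c_j/E\tilde c_l$. Thus the shape of $\mu$ is a smooth function of finitely many expectations of square integrable shape statistics. Replace these by sample means and apply the delta method. ∎

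Case (ii) includes nonsingular Gaussian errors with a different unknown covariance matrix at each landmark, of any magnitude.

### 6.3. Estimating the whole law

Let $G$ be one of the groups in Corollary 4.1. Fix compact sets $C_1,\dots,C_k$. Assume either that they are separated, with $k\ge p+3$ and $G$ a group of affine maps, or that their product lies in a neighborhood provided by Theorem 4.1(a). Let $\mathcal P$ be the set of product laws supported in $C_1\times\cdots\times C_k$, and let $y$ be a registered configuration defined on this product.

Choose $\hat P_n\in\mathcal P$ to minimize the bounded Lipschitz distance between the law of $y$ and its empirical law.

**Corollary 6.1.** *If the true law $P$ belongs to $\mathcal P$, then almost surely every weak limit point of $\hat P_n$ has the form $gP$ with $g\in G$.*

**Proof.** The set $\mathcal P$ is weakly compact, and the law of $y$ depends continuously on its elements. The empirical law converges almost surely to the true law of $y$, so the minimum distance tends to zero. Every limit point $P'$ therefore satisfies $P'\sim P$. Apply Theorem 3.1 or Theorem 4.1. ∎

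**Remark 6.1.** We have not obtained a rate of convergence in Corollary 6.1, nor an explicit size for the neighborhood in Theorem 4.1. It also remains open whether, for isometries and similarities, separation alone suffices when $k=p+2$.

## 7. Consequences for medical imaging

These results bear on how many landmarks should be recorded. The glaucoma study in [1] uses four landmarks in three dimensions. That is enough for comparing extrinsic means, which is its purpose. By Remark 4.1, it is not enough for estimating $\mu$ in (1) under unrestricted independent errors, even arbitrarily small ones.

With a fifth landmark and a mean in general position, Theorem 6.2 applies to independent errors with finite fourth moments. With six independent landmarks whose supports are compact and separated, Theorem 3.1 identifies the distribution of every landmark. This remains true when each image has its own unknown magnification, or its own unknown affine distortion, with the law then determined up to one transformation of that kind.

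For planar radiographs the corresponding number is five, as in the Apert syndrome example of [1]. Further landmarks may be mutually dependent and unbounded, provided they are independent of these five. In each case, independence is a substantive assumption that must be justified by the way the landmarks arise.

## Appendix

**Proof of Lemma 4.1.** Put $f=y_i$ and $\tilde f=y_i\circ T$. Let $z=T^{-1}x'\in K$ and $v=z-x$, and choose $j$ with $|v_j|=|v|$. Write $y^*=f(x)=\tilde f(z)$, so that $|y^*|\le C\delta$.

Exchange the $j$th landmarks of $x$ and $z$. The two resulting configurations remain in the product set $K$. Define

$$w=f(z_j,x_{-j})-f(x)=\int_0^1\partial_jf(x_j+tv_j,x_{-j})\,v_j\,dt,$$

$$\tilde w=\tilde f(z)-\tilde f(x_j,z_{-j})=\int_0^1\partial_j\tilde f(x_j+tv_j,z_{-j})\,v_j\,dt.$$

Since $\partial_jf(0)$ is injective, $|w|\ge c|v|$ for a constant $c>0$ when $\delta$ is small. On $B_\delta$, the differential $df$ is Lipschitz and $\|d\tilde f-df\|\le C\theta$. Hence

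$$|w-\tilde w|\le C(\theta+|v|)\,|v|.$$

The maximality of $x$ and $x'$ gives $|y^*+w|^2\le|y^*|^2$ and $|y^*-\tilde w|^2\le|y^*|^2$, in the Euclidean norm. Adding these inequalities,

$$c^2|v|^2\le|w|^2+|\tilde w|^2\le-2\langle y^*,w-\tilde w\rangle\le C\delta(\theta+|v|)\,|v|.$$

For small $\delta$, it follows that $|v|\le C\delta\theta$.

Finally, the map $u\mapsto g_lu-u$ has differential of norm at most $C\theta$ on the ball of radius $\delta$. Therefore

$$|x'-x|\le|Tz-z|+|v|\le\max_{l\ne i}|g_l\mu_l-\mu_l|+C\delta\theta.$$

If $T$ is the identity, the bound gives $x'=x$. Any point of $K$ in the orbit of a maximizer is itself a maximizer with the same value of $y_i$. So every maximizer is solitary. ∎
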